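# A SHORT CONVERGENCE PROOF FOR PARTIAL LINEARIZATION WITHOUT LINESEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the convergence theorem of Konnov, Laitinen and Pinyagina for the partial linearization method without linesearch. The theorem concerns network equilibrium problems with bounded demands, separable continuous costs, and separable continuous nonincreasing disutilities. It states that the method, unless it stops at an equilibrium, has an equilibrium among its limit points, and that every limit point is optimal if the potential is convex. We observe that an iteration which fails the descent test still achieves, up to a vanishing error, the decrease that the gradient predicts for a unit step. Both assertions then follow from one level set argument and one convergent subsequence.

## KEYWORDS

Network Equilibrium, Partial Linearization, Adaptive Stepsize, Convergence Proof

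## 1. INTRODUCTION

Flows in transportation and communication networks are commonly described by equilibrium models; see (Dafermos 1982; Patriksson 2015). The partial linearization method of (Mine and Fukushima 1981) suits these models, since its auxiliary problem reduces to shortest path problems and scalar equations. A stepsize rule that dispenses with linesearch was introduced for the conditional gradient method in (Konnov 2018a; Konnov 2018b). It accepts every step and uses an Armijo-type test only to choose the length of the next one. Konnov, Laitinen and Pinyagina (KLP for short) carried this rule over to partial linearization. Their Theorem 1 establishes convergence of the resulting nonmonotone method.

The closest earlier proofs known to us are those of KLP and (Konnov 2018b, Theorem 1); see also (Konnov 2018c, Theorem 1) for single-valued direction mappings. The first two rely on quoted lemmas about the set-valued direction mapping, including its closedness and a description of its fixed points. They treat finitely and infinitely many failed tests separately, and in each case pass to the limit in both the iterates and the auxiliary solutions. For the convex assertion they return to both cases, attach to each iterate the last preceding failure, and extract further subsequences.

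Our proof replaces this scheme by one scalar identity: the upper limit of the objective values is unchanged when the predicted decrease is subtracted from each of them. This identity yields a stationary limit point whose value is the *largest* among all limit points, so the convex assertion needs no further analysis of the method. We use no properties of set-valued mappings, no limits of directions, and no index of the last failure. Only elementary calculus and compactness are taken without proof.

## 2. PARTIAL LINEARIZATION METHOD

The network structure plays no part in the argument, so we begin with the problem

$$\min_{u\in U}\ \psi(u),\qquad \psi=\varphi+\eta, \tag{1}$$

under the following assumption.

**(A)** The set $U\subset\mathbb R^n$ is nonempty, convex and compact. The functions $\varphi$ and $\eta$ are continuously differentiable on a neighborhood of $U$, and $\eta$ is convex on $U$.

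A point $u^*\in U$ is called stationary if it solves the variational inequality (VI)

$$\langle\psi'(u^*),v-u^*\rangle\ge0\qquad\forall v\in U. \tag{2}$$

Linearizing $\varphi$ at $u\in U$ gives, up to a constant, the model

$$m_u(v)=\langle\varphi'(u),v\rangle+\eta(v).$$

It is convex on $U$, and its gradient at $v=u$ equals $\psi'(u)$. At an iterate $u^k$, the method takes any solution $\bar u^k$ of the auxiliary problem

$$\min_{v\in U}\ m_{u^k}(v) \tag{3}$$

and moves along $d^k=\bar u^k-u^k$. We write

$$\psi_k=\psi(u^k),\qquad \delta_k=-\langle\psi'(u^k),d^k\rangle .$$

Thus $\delta_k$ is the decrease that the gradient predicts for a unit step.

## 3. NETWORK EQUILIBRIUM PROBLEMS

Consider a finite network with arc set $A$ and a set $W$ of origin-destination pairs. Each pair $w$ has a finite nonempty set of paths $P_w$ and demand bounds $0\le\gamma_w^-<\gamma_w^+<\infty$. The path flows $x_p$ and demands $y_w$ range over the polytope

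$$U=\Big\{(x,y)\ \Big|\ x\ge0,\ \ \sum_{p\in P_w}x_p=y_w\in[\gamma_w^-,\gamma_w^+]\ \ \forall w\in W\Big\}.$$

The flow $f_a$ on an arc $a$ is the sum of the flows on the paths through it. The arc has cost $c_a(f_a)$, and the cost $g_p(x)$ of a path is the sum of the costs of its arcs. The pair $w$ has disutility $h_w(y_w)$. All $c_a$ and $h_w$ are continuous, and we extend them continuously to the real line if necessary. With $G=(g_p)$ and $H=(h_w)$, an equilibrium is a point $(x^*,y^*)\in U$ such that

$$\langle G(x^*),x-x^*\rangle-\langle H(y^*),y-y^*\rangle\ge0\qquad\forall(x,y)\in U. \tag{4}$$

For $u=(x,y)$, put

$$\varphi(u)=\sum_{a\in A}\int_0^{f_a}c_a(t)\,dt,\qquad \eta(u)=-\sum_{w\in W}\sigma_w(y_w),\qquad \sigma_w(s)=\int_0^{s}h_w(t)\,dt .$$

Then $\psi'=(G,-H)$, so (4) is VI (2), and (1) is the optimization problem of KLP.

Each $h_w$ is assumed nonincreasing, that is, $-\sigma_w$ is convex. Hence (A) holds. The text of KLP calls $\sigma_w$ itself convex, but this is a sign misprint. Their general scheme requires the nonlinearized term $-\sigma_w$ to be convex, and their tests use decreasing $h_w$. Section 5 shows that the theorem is false with the printed sign. No monotonicity of the arc costs is assumed.

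In this setting, KLP solve problem (3) as follows.

**Algorithm A.** For each $w\in W$, let $\pi_w=\min_{p\in P_w}g_p(x^k)$.

1. If $h_w(\gamma_w^-)\le\pi_w$, the demand is $\bar y_w^k=\gamma_w^-$.
2. Failing that, if $h_w(\gamma_w^+)\ge\pi_w$, it is $\bar y_w^k=\gamma_w^+$.
3. In the remaining case, $\bar y_w^k$ is a root of $h_w(s)=\pi_w$ in $[\gamma_w^-,\gamma_w^+]$.

The flows $\bar x^k$ are obtained by routing each demand $\bar y^k_w$ along paths of cost $\pi_w$.

This does solve (3). The cheapest routing of a demand $s$ costs $\pi_ws$, and the three cases give the optimality conditions for the convex function $\pi_ws-\sigma_w(s)$ on $[\gamma_w^-,\gamma_w^+]$.

## 4. CONVERGENCE OF THE METHOD WITHOUT LINESEARCH

We state the method of KLP for the general problem (1), keeping all its freedom in the choice of steps.

**Method PLWLS**

*Step 0.* Fix $u^0\in U$, $\beta\in(0,1)$, numbers $\tau_l\in(0,1]$ with $\tau_l\to0$, and $\lambda_0\in(0,\tau_0]$. Start with $k=l=0$.

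*Step 1.* Solve (3), using Algorithm A in the network case, and compute $d^k$ and $\delta_k$.

*Step 2.* Terminate if $\delta_k=0$. If not, put $u^{k+1}=u^k+\lambda_kd^k$.

*Step 3.* Call iteration $k$ a *success* if

$$\psi_{k+1}\le\psi_k-\beta\lambda_k\delta_k, \tag{5}$$

and a *failure* otherwise. After a success, pick any $\lambda_{k+1}\in[\lambda_k,\tau_l]$. After a failure, pick any $\lambda_{k+1}\in(0,\min\{\lambda_k,\tau_{l+1}\}]$ and increase $l$ by one.

*Step 4.* Increase $k$ by one and return to Step 1.

By induction, $0<\lambda_k\le\tau_l\le1$, where $l$ is the number of failures before iteration $k$. In particular, all iterates lie in $U$.

The first lemma is the usual gap function argument; compare (Beck 2017, Theorem 13.6; Yagishita 2025, Lemma 2.2).

**Lemma 1** *Let (A) hold. Then $\delta_k\ge0$ for all $k$. If $u^k\to u^*$ and $\delta_k\to0$ along a subsequence, then $u^*$ solves VI (2).*

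**Proof.** The choice of $\bar u^k$ and the convexity of the model give

$$m_{u^k}(v)\ \ge\ m_{u^k}(\bar u^k)\ \ge\ m_{u^k}(u^k)-\delta_k\qquad\forall v\in U. \tag{6}$$

Taking $v=u^k$ shows that $\delta_k\ge0$. Passing to the limit in the outer terms with $v$ fixed gives $m_{u^*}(v)\ge m_{u^*}(u^*)$. So $u^*$ minimizes $m_{u^*}$ over $U$, and the first-order condition for this minimum is (2). ∎

The second lemma is the observation announced in the abstract. It starts from the standard mean value estimate for a violated Armijo test; see, for example, (Yagishita 2025, proof of Theorem 3.1).

**Lemma 2** *Let (A) hold and let $\varepsilon>0$. Then all but finitely many failures $k$ satisfy*

$$\psi_{k+1}<\psi_k-\delta_k+\varepsilon .$$

**Proof.** By the mean value theorem, there is a point $\xi^k$ between $u^k$ and $u^{k+1}$ with

$$\psi_{k+1}-\psi_k=\lambda_k(r_k-\delta_k),\qquad r_k=\langle\psi'(\xi^k)-\psi'(u^k),d^k\rangle .$$

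At a failure we therefore have $r_k>(1-\beta)\delta_k\ge0$, whence

$$\psi_{k+1}-\psi_k+\delta_k=\lambda_kr_k+(1-\lambda_k)\delta_k\le\frac{r_k}{1-\beta}.$$

The directions $d^k$ are bounded and $\psi'$ is uniformly continuous on $U$. So the right-hand side is less than $\varepsilon$ whenever $\lambda_k$ is below some positive threshold independent of $k$. This covers all but finitely many failures, since the $(l+1)$th failure has $\lambda_k\le\tau_l$ and $\tau_l\to0$. ∎

If the method terminates, (6) with $\delta_k=0$ shows that $u^k$ minimizes $m_{u^k}$. Hence $u^k$ solves (2), and it also solves (1) when $\psi$ is convex. It remains to consider infinite runs.

**Theorem 1** *Let (A) hold, as it does for the network problem of Section 3, and let PLWLS generate an infinite sequence $\{u^k\}$.*

*(i) Some limit point $u^*$ of $\{u^k\}$ solves VI (2), which is the equilibrium problem (4) in the network case. It can be chosen so that $\psi(u^*)=\limsup_{k\to\infty}\psi_k$.*

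*(ii) If $\psi$ is also convex on $U$, then $\psi_k\to\min_U\psi$, and every limit point of $\{u^k\}$ solves problem (1).*

**Proof.** Put $M=\limsup_{k\to\infty}(\psi_k-\delta_k)$, which is finite by compactness. We claim that

$$\limsup_{k\to\infty}\psi_k=M. \tag{7}$$

Fix $\varepsilon>0$. By the definition of $M$ and Lemma 2, there is $N$ such that, for all $k\ge N$,

$$\psi_k-\delta_k\le M+\varepsilon,\qquad\text{and}\qquad \psi_{k+1}<M+2\varepsilon\ \text{ if $k$ is a failure.}$$

The inequality $\psi_k<M+2\varepsilon$ holds for some $k\ge N$. Otherwise every iteration $k\ge N$ would be a success with $\delta_k\ge\varepsilon$ and $\lambda_k\ge\lambda_N$, and would lower $\psi$ by at least $\beta\lambda_N\varepsilon$, although $\psi$ is bounded on $U$. Once the inequality holds, it persists: a success does not increase $\psi$, and a failure ends below $M+2\varepsilon$. Since $\varepsilon$ is arbitrary and $\delta_k\ge0$, this proves (7).

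Now take a subsequence along which $\psi_k-\delta_k\to M$ and $u^k$ converges to some $u^*$. Along it, by (7),

$$0\le\delta_k\to\psi(u^*)-M\le0 .$$

Thus $\psi(u^*)=M$ and $\delta_k\to0$ along the subsequence, and Lemma 1 gives (i).

If $\psi$ is convex, the stationary point $u^*$ is a minimizer, so $\limsup\psi_k=\psi(u^*)=\min_U\psi$. Hence $\psi_k\to\min_U\psi$, and (ii) follows by continuity. ∎

Convexity of $\psi$ was used only to conclude that a stationary point is a minimizer, so pseudo-convexity suffices. With $\eta=0$, the same proof therefore gives Theorem 1 of (Konnov 2018b) for the conditional gradient method.

The properties of the stepsize rule used here are those identified by Konnov: steps do not shrink during successes, and they tend to zero along failures. Confining the iterates to a level set is a familiar device for methods with diminishing steps; compare (Nurminskii 1972). The simplification comes from setting the level by $\psi_k-\delta_k$, which leads to (7).

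## 5. AN EXAMPLE ON THE SIGN CONDITION

The following example is not needed for the proof. It confirms that the sign correction in Section 3 is necessary.

**Example 1.** Take one arc, one pair and one path, so that $x=y\in[0,3]$. Let $c(f)=2$ and $h(y)=y$. Then $\sigma(y)=y^2/2$ is convex, $\psi=2y-y^2/2$ on $U$, and the equilibria are $y=0,2,3$. At every iterate, both problem (3) and Algorithm A give $\bar y^k=0$, so $y^{k+1}=(1-\lambda_k)y^k$.

Choose $\beta=1/2$, $y^0=3$ and $\lambda_k=\tau_k=10^{-k-1}$. Since $\sum_k\lambda_k=1/9$, all iterates satisfy $y^k\ge8/3$. In particular, $\delta_k=y^k(2-y^k)\ne0$. Test (5) reduces to $y^k-2\le\lambda_ky^k$, which always fails because $2/3>3/10$. The chosen steps therefore comply with Step 3. The iterates converge to a point of $[8/3,\,27/10]$, and this interval contains no equilibrium.

## 6. CONCLUSION

We have proved the convergence theorem of KLP for every admissible choice of steps, assuming a compact convex feasible set, continuously differentiable terms, and convexity of the term that is not linearized. The stepsize rule is needed only to establish identity (7). This identity supplies a stationary limit point with the largest limiting value, and for a convex objective the optimality of all limit points follows at once.

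## REFERENCES

- Beck, A., 2017. *First-Order Methods in Optimization*. SIAM, Philadelphia.
- Dafermos, S., 1982. The general multimodal network equilibrium problem with elastic demand. *Networks*, Vol. 12, No. 1, pp. 57–72.
- Konnov, I.V., 2018a. Conditional gradient method without line-search. *Russian Math. (Iz. VUZ)*, Vol. 62, No. 1, pp. 82–85.
- Konnov, I.V., 2018b. Simplified versions of the conditional gradient method. *Optimization*, Vol. 67, No. 12, pp. 2275–2290. Theorem numbering follows arXiv:1801.05251.
- Konnov, I.V., 2018c. A simple adaptive step-size choice for iterative optimization methods. arXiv:1802.00339.
- Konnov, I., Laitinen, E. and Pinyagina, O. (KLP). *Partial linearization without linesearch for network equilibrium problems*.
- Mine, H. and Fukushima, M., 1981. A minimization method for the sum of a convex function and a continuously differentiable function. *J. Optim. Theory Appl.*, Vol. 33, pp. 9–23.
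- Nurminskii, E.A., 1972. Convergence conditions for nonlinear programming algorithms. *Cybernetics*, Vol. 8, pp. 959–962.
- Patriksson, M., 2015. *The Traffic Assignment Problem: Models and Methods*. Dover, Mineola, NY.
- Yagishita, S., 2025. Convergence of linesearch-based generalized conditional gradient methods without smoothness assumptions. arXiv:2505.01092.
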